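# Random Deadlines in Democratic Federated Learning: Near-Optimal Dependence on Staleness under Limited Concurrency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Democratic federated learning lets clients decline invitations and lets the server cut slow clients short. Its existing convergence bound depends on the maximum staleness, worsens as more clients take part, and never falls below the gradient dissimilarity $\sigma_G^2$. We study smooth non-convex clients with bounded gradient noise and dissimilarity. At most $K$ jobs run at once, jobs can be cancelled, and each job's staleness is drawn independently from an unknown client-specific distribution.**

**We give an algorithm that reaches gradient norm $O(\epsilon)$, for small $\epsilon$, in an expected number of rounds of order**
$$\frac{L\Delta M_1}{\epsilon^2}+\frac{L\Delta\sigma_GM_{1/2}}{K\epsilon^3}+\frac{L\Delta\sigma_L^2M_{1/3}}{KQ\epsilon^4}.$$
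**Here $M_p$ is the $p$-th power mean of the truncated staleness, for which the server needs an upper bound. A fraction $\epsilon/\sigma_G$ of the invitations may go unanswered. In this model, earlier guarantees have $M_1$, or at best $M_{1/2}$, in the $\epsilon^{-4}$ term. For every fixed assignment of staleness values, in high dimension and with at least $\sigma_G^2/\epsilon^2$ clients, we prove a lower bound against all randomized algorithms. It matches up to a factor $O(\log^3(\sigma_G/\epsilon))$ in rounds and a constant factor in accuracy.**

## I. Introduction

In federated learning (FL) [1], a server trains a model on data held by many clients, only a few of which can work at the same time. Su, Li and Li [2] introduced *democratic* FL, in which either side may refuse the other and the server may interrupt slow clients. Their main theorem states the rate
$$O\Big(\sqrt{\tfrac{K}{Q_{\max}R}}\Big)+O\Big(\tfrac{\Gamma_{\max}^2}{RQ_{\max}}\Big)+O\Big(\tfrac{K^2\sqrt{Q_{\max}}}{R}\Big)+O(\sigma_G^2)\tag{1}$$
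for $R$ rounds, $K$ selected clients, at most $Q_{\max}$ local epochs, and staleness at most $\Gamma_{\max}$.

Three features of (1) invite improvement. *First*, its last term persists even if every client eventually answers. *Second*, it deteriorates as $K$ grows. *Third*, it is governed by the slowest client. Other asynchronous methods avoid these problems, but they let every job finish. Their throughput is then set by the arithmetic mean of the staleness, which a small minority can dominate. Discarding that minority would bias the model.

We show that the server's right to cancel a job improves the leading term of the rate. Our contributions are the following.

- We design an algorithm that gives every job a random deadline and refreshes the contribution of slow clients less often. It needs the problem constants and a few statistics of the overall staleness distribution, but not the speed of any individual client.
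- Under the assumptions of [2] on the objectives, and with independent staleness draws, we prove the rate
$$O\Big(\sqrt{\tfrac{L\Delta\sigma_L^2M_{1/3}}{KQR}}\Big)+O\Big(\big(\tfrac{L\Delta\sigma_GM_{1/2}}{KR}\big)^{2/3}\Big)+O\Big(\tfrac{L\Delta M_1}{R}\Big)+O(\beta^2\sigma_G^2)\tag{2}$$
for the mean squared gradient norm, in the accuracy range of Theorem 1. Here $R$ bounds the expected number of rounds, and $\beta$ bounds the fraction of invitations that are refused or exceed a chosen staleness cutoff.
- For large populations in high dimension, we prove that this dependence on staleness is optimal up to logarithmic factors, even among algorithms that know every client's speed.

Our model differs from that of [2] in its accounting. A round is a fixed unit of time, $K$ limits the jobs in progress, and $Q$ is a lower bound on local work. We analyze a new algorithm and use none of the proofs in [2].

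## II. Preliminaries and Related Work

Anarchic FL [3] has a residual error of order $\sigma_G^2$ under arbitrary arrivals. With uniform client sampling, FedBuff [4] and asynchronous SGD [5] have no residual error, and clipping removes the dependence on the maximum delay [6]. Non-uniform sampling trades waiting time against variance [7], [8]. FedAU [9], FedSWE [10] and FedSUM [11] correct for uneven participation, but treat it as given and do not allocate a limited number of training slots.

Another line of work dedicates one worker to each of the $C$ clients. Malenia SGD [12], [13] and Ringleader ASGD [14] then take time $O(L\Delta\tau_{\max}/\epsilon^2+L\Delta\sigma_L^2\tau_{\rm avg}/(C\epsilon^4))$, where $\tau_{\max}$ and $\tau_{\rm avg}$ are the largest and the average gradient computation times. The matching lower bounds assume smoothness only of the global objective. Tyurin [15] studies the limits of similarity assumptions with dedicated workers. Our gains use the smoothness of each client and the freedom to reassign slots.

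We borrow several tools. Subsampling late respondents goes back to Hansen and Hurwitz [16], and unbiased random truncation was developed by Rhee and Glynn [17]. We allocate samples across levels as in multilevel Monte Carlo [18]. Normalized steps driven by gradient differences come from SPIDER [19], and arranging the differences dyadically appears in [20]. Evaluating a smoother summand less often is the principle of gradient sliding [21].

Our lower bound adapts the chains, soft projection and erasure noise of [22], [23], and the time accounting of [12]. Hiding a vector in weakly biased signs is also an established device [24]. The exponents $\epsilon^{-2},\epsilon^{-3},\epsilon^{-4}$ are familiar from [19], [22], [23]. Our claim of novelty concerns the dependence on staleness.

## III. Democratic FL with Random Deadlines

The objective is $f=\frac1C\sum_{k=1}^Cf_k$.

**Client-Server Interaction.** The server has $K$ slots, and starts a *job* by inviting a client into a free slot. A job with staleness $\tau\in\{1,2,\dots,\infty\}$ holds its slot for $\tau$ rounds and then replies. Staleness includes any time that the client spends putting off the invitation, and $\tau=\infty$ means that it never answers. The server may cancel a job at the end of any round. A cancelled job yields nothing.

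**Client Selection.** A *batch of size $n$ with cap $d$* consists of $n$ jobs. Each goes to an independent, uniformly random client and has an independent deadline $Y\in\{1,\dots,d\}$ with
$$\Pr(Y\ge j)=j^{-1/2},\qquad 1\le j\le d.$$
A job that has not replied after $Y$ rounds is cancelled. A reply $y$ has weight $\omega=\sqrt\tau$, and a job without a reply has weight zero. The *value* of the batch is $\frac1n\sum_i\omega_iy_i$. A batch with cap zero launches nothing and has value zero.

**Asynchronous System Settings.** Training runs in $S$ stages of $2^{J+1}$ *steps*. Jobs are launched in order as slots become free. A step ends with the round in which its last job is launched, or after one round if it has no jobs. Steps do not wait for their own replies.

**Refresh Rates for Slow and Fast Clients.** A stage first estimates the gradient at its initial model $w_0$. It then tracks changes of the gradient at levels $l=0,\dots,J-1$. Level $l$ is refreshed every $2^l$ steps and has cap $d_l$, so slow clients appear only at rarely refreshed levels. For $0\le t<2^{J+1}$, define
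$$a_l(t)=2^l\max\{\lfloor t/2^l\rfloor-1,\,0\}.$$
Directly from this definition,
$$a_J(t)=0,\qquad 0\le t-a_l(t)<2^{l+1},\qquad 0\le a_l(t)-a_{l+1}(t)\le2^{l+1}.\tag{3}$$
Both $a_l(t)$ and $a_{l+1}(t)$ depend on $t$ only through $\lfloor t/2^l\rfloor$.

**Algorithm Summary.** Algorithms 1 and 2 give the procedure. Section IV sets the parameters, with $d_l\le2^l$. Since each step lasts at least one round, every batch is complete before its value is used.

> **Algorithm 1** Server side.
>
> For each of $S$ stages, with $w_0$ the current model:
>
> 1. Launch a batch of size $n_J$ and cap $d_J$ at $w_0$, and wait for it to end. Repeat until a batch has $\frac1{n_J}\sum_i\omega_i\ge\frac12$. From that batch, set $G=\sum_i\omega_iy_i/\sum_i\omega_i$.
> 2. Set $D_{l,0}=D_{l,1}=0$ for all $l<J$.
> 3. For $t=0,\dots,2^{J+1}-1$:
>    - Set $g_t=G+\sum_{l<J}D_{l,\lfloor t/2^l\rfloor}$.
>    - For each $l<J$ such that $t$ is a positive multiple of $2^l$ and $t+2^l<2^{J+1}$, launch a batch of size $n_l$ and cap $d_l$ on the pair $(w_t,\,w_{a_{l+1}(t+2^l)})$. Its value will be $D_{l,\,t/2^l+1}$.
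>    - Set $w_{t+1}=w_t-\eta g_t/\|g_t\|$, or $w_{t+1}=w_t$ if $g_t=0$.
>
> Among all $N=S2^{J+1}$ steps, take the $N/2$ with the smallest $\|g_t\|$. Output the model $\hat w=w_t$ of a uniformly random one.

> **Algorithm 2** Client side.
>
> At each model received, average at least $Q$ fresh stochastic gradients. For one model, return that average. For a pair, return the first average minus the second.

**Key Differences from Related Work.** Consider a fraction $\alpha$ of the clients with staleness $\theta$. Their share of the gradient has noise proportional to $\alpha$, so the number of replies needed to estimate it scales as $\alpha^2$. That share is also $\alpha L$-Lipschitz, so its refresh rate scales as $\alpha$. This suggests a cost of $\alpha^3\theta$, where uniform sampling pays $\alpha\theta$. The next section proves that random deadlines realize this saving without identifying the group in advance.

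## IV. Random Deadlines: Convergence Analysis

**Assumption 1** (Smoothness)**.** *Every $f_k$ is $L$-smooth, and the initial model has $f$-value at most $\inf f+\Delta$.*

**Assumption 2** (Unbiased Local Gradient)**.** *Stochastic gradients of $f_k$ use fresh samples and have mean $\nabla f_k$. The number computed in a job does not depend on that job's samples.*

**Assumption 3** (Bounded Local and Global Variances)**.** *Stochastic gradients have variance at most $\sigma_L^2$, and $\|\nabla f_k(w)-\nabla f(w)\|\le\sigma_G$ for all $k$ and $w$.*

**Assumption 4** (Staleness and Refusals)**.** *A job at client $k$ draws its staleness from a fixed distribution belonging to $k$, independently of the past, the deadline and the samples. In addition, before each client is drawn, an adversary who knows the past may mark at most $\gamma C$ clients. A marked client refuses the job, which then holds its slot for at most one round.*

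With $\gamma=0$, a client may serve several jobs at once. Taking $\gamma\ge K/C$ allows every busy client to refuse.

From now on, $(k,\tau)$ denotes a uniformly random client and its staleness. For an integer cutoff $\Gamma\ge1$, put
$$\beta=\Pr(\tau>\Gamma)+\gamma,\qquad M_p=\big(\mathbb E\min\{\tau,\Gamma\}^p\big)^{1/p}.$$
Thus $1\le M_{1/3}\le M_{1/2}\le M_1\le\Gamma$. Throughout this section, the accuracy $\epsilon>0$ satisfies
$$\beta\sigma_G\le\epsilon\le\min\{\sigma_G/20,\ L\Delta/\sigma_G\}.\tag{4}$$

Write $\sigma=\sigma_L/\sqrt Q$, and set
$$B=M_1+\frac{\sigma_GM_{1/2}}{K\epsilon}+\frac{\sigma^2M_{1/3}}{K\epsilon^2},\qquad A=\frac{\sigma^2M_{1/3}^{2/3}}{K\epsilon^2},\qquad \eta=\frac{\epsilon}{LB},$$
$$J=\Big\lceil\log_2\frac{B\sigma_G}{\epsilon}\Big\rceil,\qquad S=\Big\lceil\frac{BL\Delta}{2^{J+1}\epsilon^2}\Big\rceil.$$
For $0\le l\le J$, set
$$d_l=\big\lfloor\min\{\Gamma,\,2^l,\,(2^l/A)^3\}\big\rfloor,\qquad b_l=L\eta2^l+\sigma,\qquad n_l=\big\lceil 2^{l/2}\sqrt K\,b_l/\epsilon\big\rceil.$$
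If $A=0$, the last entry of the minimum is omitted. The proofs use $M_p$ only as upper bounds on the three means, so any known upper bounds can replace them.

Let $W(\tau)=\max\{\tau,A\tau^{1/3}\}$. Then $\tau\le d_l$ exactly when $\tau\le\Gamma$ and $W(\tau)\le2^l$. Moreover,
$$\sigma_G\le L\eta2^J\le2\sigma_G,\qquad \mathbb E\big[W(\tau)\mathbf 1\{\tau\le\Gamma\}\big]\le M_1+AM_{1/3}^{1/3}\le B.\tag{5}$$
Finally, let $\mu(d)=\mathbb E\sqrt{\min\{\tau,d\}}$, $\mu_l=\mu(d_l)$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 1.** *Condition on all jobs launched before a batch of size $n$ and cap $d$. Suppose that, given the past and $(k,\tau)$, a reply has mean $\bar y_k$ with $\|\bar y_k\|\le b$, and second moment at most $V$. Then the value of the batch is*
$$\mathbb E\big[\mathbf 1\{\tau\le d\}\bar y_k\big]+\zeta+\chi,$$
*where $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2\le\mu(d)V/n$, and $\|\chi\|\le\gamma b$. The batch uses at most $2n\mu(d)$ slot-rounds in expectation.*

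*Proof.* For the analysis, reveal all the randomness of a job at its launch. At an unmarked client, the law of the deadline gives
$$\mathbb E[\omega\mid k,\tau]=\mathbf 1\{\tau\le d\},\qquad \mathbb E[\omega^2\mid k,\tau]=\sqrt\tau\,\mathbf 1\{\tau\le d\}.$$
At a marked client, $\omega=0$. Given the earlier jobs, $\omega_iy_i$ therefore has second moment at most $\mu(d)V$, and its mean is within $\gamma b$ of $\mathbb E[\mathbf 1\{\tau\le d\}\bar y_k]$. Let $\zeta$ be the average of the $\omega_iy_i$ minus their conditional means. These are martingale differences, which proves the decomposition.

A job holds its slot for at most $\min\{\tau,Y\}$ rounds, and
$$\mathbb E\min\{\tau,Y\}=\mathbb E\sum_{j\le\min\{\tau,d\}}j^{-1/2}\le2\mu(d).\qquad\square$$

**Lemma 2.** *The parameters satisfy*
$$\sum_{l=0}^J\frac{\mu_lb_l^2}{n_l}\le11\epsilon^2,\qquad \sum_{l=0}^J2^{-l}n_l\mu_l\le15K.$$

*Proof.* Let $Z=\sum_l2^{-l/2}b_l\mu_l$. We bound the two parts of $b_l$ separately, using $\sum_{j\ge0}2^{-j/2}<3.5$. Since $\mu_l\le\sqrt{M_{1/2}}$, (5) gives
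$$L\eta\sum_l2^{l/2}\mu_l\le3.5\sqrt{(L\eta)^22^JM_{1/2}}\le3.5\sqrt{2\sigma_G\epsilon M_{1/2}/B}\le5\sqrt K\epsilon.$$

For the other part, assume $\sigma>0$ and fix $x=\min\{\tau,\Gamma\}$. Splitting the sum at $2^l=Ax^{1/3}$ leaves two geometric series:
$$\sum_l2^{-l/2}\sqrt{\min\{x,d_l\}}\le\sum_{2^l\le Ax^{1/3}}\frac{2^l}{A^{3/2}}+\sum_{2^l>Ax^{1/3}}\frac{\sqrt x}{2^{l/2}}\le\frac{6x^{1/3}}{\sqrt A}.$$
Taking expectations, $\sigma\sum_l2^{-l/2}\mu_l\le6\sigma M_{1/3}^{1/3}/\sqrt A=6\sqrt K\epsilon$. Hence $Z\le11\sqrt K\epsilon$.

By the choice of $n_l$, the first sum in the lemma is at most $\epsilon Z/\sqrt K$. Since $\mu_l\le2^{l/2}$, the second is at most $\sqrt KZ/\epsilon+\sum_l2^{-l/2}\le11K+4$. □

**Lemma 3.** *In each stage, line 1 of Algorithm 1 launches at most two batches in expectation, and $\|G-\nabla f(w_0)\|_{L^2}\le17\epsilon$.*

*Proof.* By Markov's inequality, (4) and (5),
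$$\Pr(\tau>d_J)+\gamma\le\beta+B/2^J\le2\epsilon/\sigma_G.$$
Condition on the past before one attempt, and put
$$\bar\omega=\frac1{n_J}\sum_i\omega_i,\qquad U=\frac1{n_J}\sum_i\omega_i\big(y_i-\nabla f(w_0)\big).$$
Apply Lemma 1 with $\bar y_k=\nabla f_k(w_0)-\nabla f(w_0)$, $b=\sigma_G$ and $V=\sigma_G^2+\sigma^2\le b_J^2$. Since $\mathbb E\bar y_k=0$, the main term has norm at most $\sigma_G\Pr(\tau>d_J)$. Lemma 2 then gives
$$\|U\|_{L^2}\le2\epsilon+\sqrt{11}\,\epsilon\le6\epsilon.$$
Applying Lemma 1 to the constant reply $\sigma_G$ similarly gives $\sigma_G\|\bar\omega-1\|_{L^2}\le6\epsilon$.

An attempt thus fails with conditional probability at most $144\epsilon^2/\sigma_G^2<1/2$. For the accepted attempt, $\|G-\nabla f(w_0)\|=\|U\|/\bar\omega\le2\|U\|$. Attempt $j$ occurs with probability at most $2^{1-j}$, so
$$\mathbb E\|G-\nabla f(w_0)\|^2\le\sum_{j\ge1}2^{1-j}\cdot4\cdot36\epsilon^2=288\epsilon^2.\qquad\square$$

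**Lemma 4.** *At every step, $\|g_t-\nabla f(w_t)\|_{L^2}\le32\epsilon$.*

*Proof.* Abbreviate $a_l=a_l(t)$. The level-$l$ term of $g_t$ belongs to the pair $(w_{a_l},w_{a_{l+1}})$, which is determined by jobs launched before its batch. When $\lfloor t/2^l\rfloor\le1$, the two models coincide and the term is zero.

By (3), the two models are at most $\eta2^{l+1}$ apart. Lemma 1 therefore applies with $b=L\eta2^{l+1}$ and $V=b^2+2\sigma^2\le4b_l^2$. The terms $\zeta$ of different batches are orthogonal, because each has mean zero given all earlier launches. By Lemma 2, their sum has $L^2$ norm at most $\sqrt{44}\,\epsilon\le7\epsilon$. The terms $\chi$ have total norm at most $2\gamma L\eta2^J\le4\gamma\sigma_G$.

Let $l(\tau)$ be the least $l\le J$ with $\tau\le d_l$, or $J$ if there is none. The caps are nondecreasing and $a_J=0$, so the main terms telescope:
$$\nabla f(w_0)+\sum_{l<J}\mathbb E_{k,\tau}\Big[\mathbf 1\{\tau\le d_l\}\big(\nabla f_k(w_{a_l})-\nabla f_k(w_{a_{l+1}})\big)\Big]=\mathbb E_{k,\tau}\nabla f_k\big(w_{a_{l(\tau)}}\big).$$
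The models are held fixed in these expectations. For $\tau\le\Gamma$ we have $2^{l(\tau)}\le2W(\tau)$. By smoothness, (3) and (5), the right side differs from $\nabla f(w_t)$ by at most
$$2L\eta\,\mathbb E2^{l(\tau)}\le2L\eta\big(2B+2^J\Pr(\tau>\Gamma)\big)\le4\epsilon+4\sigma_G\Pr(\tau>\Gamma).$$
With Lemma 3, the total is at most $17\epsilon+7\epsilon+4\epsilon+4\beta\sigma_G\le32\epsilon$. □

These lemmas yield the main result.

**Theorem 1.** *Under Assumptions 1–4, let $\Gamma$ and $\epsilon$ satisfy (4). Algorithm 1 never runs more than $K$ jobs at once, and $\mathbb E\|\nabla f(\hat w)\|^2\le(120\epsilon)^2$. Its expected number of rounds is at most $160\,\mathcal R(\epsilon)$, where*
$$\mathcal R(\epsilon)=\frac{L\Delta M_1}{\epsilon^2}+\frac{L\Delta\sigma_GM_{1/2}}{K\epsilon^3}+\frac{L\Delta\sigma_L^2M_{1/3}}{KQ\epsilon^4}.$$

*Proof.* Note that $\mathcal R(\epsilon)=BL\Delta/\epsilon^2$. By the choice of $S$ and (4),
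$$\mathcal R(\epsilon)\le N\le\mathcal R(\epsilon)+4B\sigma_G/\epsilon\le5\mathcal R(\epsilon).$$

*Accuracy.* Number the steps consecutively across stages. Let $e_t=g_t-\nabla f(w_t)$ and $\bar e^2=\frac1N\sum_t\|e_t\|^2$. Smoothness gives
$$f(w_{t+1})\le f(w_t)-\eta\|g_t\|+\eta\|e_t\|+L\eta^2/2.$$
Summing, and using $\Delta/(\eta N)\le\epsilon$ and $L\eta\le\epsilon$, we obtain $\frac1N\sum_t\|g_t\|\le\frac32\epsilon+\bar e$ on every sample path. On the selected half of the steps, every $\|g_t\|$ is therefore at most $3\epsilon+2\bar e$, and the root mean square of $\|e_t\|$ is at most $\sqrt2\,\bar e$. By Lemma 4,
$$\|\nabla f(\hat w)\|_{L^2}\le3\epsilon+(2+\sqrt2)\,32\epsilon\le120\epsilon.$$

*Rounds.* Every round is of one of three kinds.

1. It is the last round of a step. There are $N$ such rounds.
2. A batch of line 1 has been fully launched and the server is waiting for it. There are at most $d_J\le2^J$ such rounds per attempt, hence at most $N$ in expectation.
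3. Some job is waiting for a slot, so all $K$ slots are busy.

For each $l\le J$, a stage launches at most $2^{J+1-l}$ batches of level $l$ in expectation. By Lemmas 1 and 2, the expected number of slot-rounds is at most $2N\sum_l2^{-l}n_l\mu_l\le30KN$. The third kind thus contributes at most $30N$ rounds. The total is at most $32N\le160\,\mathcal R(\epsilon)$. □

Theorem 1 has three consequences. *First*, take the smallest $\epsilon\ge\beta\sigma_G$ for which each term of $\mathcal R(\epsilon)$ is at most $R/480$. This gives (2) whenever that $\epsilon$ satisfies (4). If staleness is bounded and nobody refuses, the cutoff $\Gamma=\Gamma_{\max}$ gives $\beta=0$, and the residual term disappears.

*Second*, a larger $K$ never hurts. The leading term has linear speedup in $KQ$ and does not contain $\sigma_G$, although individual stochastic gradients need not be smooth.

*Third*, staleness that varies arbitrarily below a known $\Gamma_{\max}$ is also covered. The server holds each reply until $\Gamma_{\max}$ rounds have passed, so the theorem applies with every $M_p=\Gamma_{\max}$. The smaller power means require Assumption 4.

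## V. Optimality and Comparisons

We evaluate the algorithm analytically, beginning with a lower bound. Fix staleness values $\tau^1,\dots,\tau^C$, known to the server, and take $\gamma=0$.

An *algorithm* is any randomized rule for launching and cancelling jobs in $K$ slots, stopping, and choosing an output. A job receives an arbitrary message at its launch and evaluates up to $2Q$ stochastic gradients at adaptively chosen points. It returns all of them after $\tau^k$ rounds unless it is cancelled. Jobs have no other source of information. This class includes local SGD and Algorithm 1.

The hard functions act on $x=(x_1,\dots,x_T)$ with $x_i\in\mathbb R^m$. Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,\frac14]$ and $\frac\pi2$ on $[\frac12,\infty)$. Put
$$\psi=\sin^2\vartheta,\qquad \phi(s)=2\psi(s)+\int_0^s\psi,\qquad \rho(y)=\frac{y}{\sqrt{1+\|y\|^2}}.$$
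For unit vectors $u_1,\dots,u_T$, let $s_i=\langle u_i,\rho(x_i)\rangle$. For $v=(v_1,\dots,v_T)$, define
$$F(x)=\sum_i\Big(\frac{\|x_i\|^2}{8}-\phi(s_i)\Big),\qquad H_v(x)=\sum_i(1-\psi(s_i))\Big(\prod_{j<i}\psi(s_j)\Big)\langle v_i,\rho(x_i)\rangle.$$
Note that $H_v$ is linear in $v$.

**Lemma 5.** *There is a universal constant $\ell\ge1$ with the following properties.*

*(a) $F$ is $\ell$-smooth and $F\ge-3T$. If all $\|v_i\|\le1$, then $H_v$ is $\ell$-smooth, $|H_v|\le1$, and $\|\nabla H_v\|\le\ell$.*

*(b) If $s_T\le\frac14$, then $\|\nabla(F-H_u)(x)\|\ge\frac1{16}$.*

*(c) If $s_j\le\frac14$ for all $j\ge i$, then replacing $u_i,\dots,u_T$ by zero leaves $\nabla F(x)$ and $\nabla H_v(x)$ unchanged. After this replacement, $H_v$ does not depend on $v_{i+1},\dots,v_T$.*

*Proof.* (a) The bounds on values follow from $0\le\phi\le3$ on $(-1,1)$, and from the coefficients in $H_v$ being nonnegative with sum at most one.

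Differentiate along a unit vector $z=(z_1,\dots,z_T)$. The first two derivatives of $\rho(x_i)$ have norms at most $\|z_i\|$ and $6\|z_i\|^2$. Hence $\phi(s_i)$, $\vartheta_i=\vartheta(s_i)$ and $y_i=\langle v_i,\rho(x_i)\rangle$ have first derivatives $O(\|z_i\|)$ and second derivatives $O(\|z_i\|^2)$. This proves the smoothness of $F$.

For $H_v$, define unit vectors $q^{(T+1)}=(1)$ and $q^{(j)}=(\cos\vartheta_j,\ \sin\vartheta_j\,q^{(j+1)})$, and let $q=q^{(1)}$. Then $H_v=\sum_{i\le T}q_i^2y_i$. Let dots denote derivatives along a direction $h$ in the space of angles. We have
$$\|\dot q^{(j)}\|^2=h_j^2+\sin^2\vartheta_j\|\dot q^{(j+1)}\|^2,$$
so $\|\dot q^{(j)}\|\le\|h\|$. Consequently,
$$\|\ddot q^{(j)}\|\le h_j^2+2|h_j|\cos\vartheta_j\,\|h\|+\sin\vartheta_j\,\|\ddot q^{(j+1)}\|.$$
Unrolling gives $\|\ddot q\|\le\|h\|^2+2\|h\|\sum_j|h_j|q_j\le3\|h\|^2$. By the chain rule, $q$ and its first two derivatives along $z$ have norm $O(1)$. Each $y_i$ and its first two derivatives are also $O(1)$. The product rule and the Cauchy–Schwarz inequality now bound the first two derivatives of $H_v$ by a universal constant.

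(b) Let $i$ be the first index with $\psi(s_i)<1$. Write $s=s_i<\frac12$, $\rho=\rho(x_i)$ and $\nu=\sqrt{1+\|x_i\|^2}$. As a function of $x_i$, $H_u$ equals $(1-\psi(s))s+\psi(s)c$ for a constant $|c|\le1$. Thus
$$\nabla_{x_i}(F-H_u)=\frac\nu4\rho-\frac\kappa\nu(u_i-s\rho),\qquad \kappa=1+\psi'(s)(2+c-s)\ge1.$$
Since $\|\rho\|^2=1-\nu^{-2}$, the inner product of this vector with $\rho-u_i$ is
$$\frac14\Big(\nu-\frac1\nu-\nu s\Big)+\frac\kappa\nu\Big(1-s^2-\frac{s}{\nu^2}\Big).$$
The first term is at least $\frac\nu8-\frac1{4\nu}$. The last bracket is at least $\frac14$ if $s\ge0$, and at least $\nu^{-2}$ if $s<0$. For $\nu\le2$, the sum is therefore at least $\nu/8\ge\frac18$. For $\nu>2$, the first term alone is at least $\frac18$. Finally, $\|\rho-u_i\|\le2$.

(c) The functions $\psi$, $\psi'$, $\phi$ and $\phi'$ all vanish on $(-\infty,\frac14]$, and every term of $H_v$ after the $i$-th contains the factor $\psi(s_i)$. □

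**Theorem 2.** *There are universal constants $c_0\ge1$ and $c_1>0$ such that the following holds. Let $0<\epsilon\le L\Delta/(c_0\sigma_G)$ and $C\ge\sigma_G^2/\epsilon^2$. Let $\theta\ge1$ be an integer with $\alpha:=\Pr(\tau\ge\theta)\ge c_0\epsilon/\sigma_G$. Suppose that an algorithm achieves $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ on all instances satisfying Assumptions 1–3, in every dimension. Then on some instance its expected number of rounds is at least*
$$c_1\Big(\frac{L\Delta\,\alpha\theta}{\epsilon^2}+\frac{L\Delta\sigma_G\,\alpha^2\theta}{K\epsilon^3}+\frac{L\Delta\sigma_L^2\,\alpha^3\theta}{KQ\epsilon^4}\Big).$$

*Proof.* Call client $k$ *slow* if $\tau^k\ge\theta$. Let $c_0=2560\ell$, $\epsilon'=64\epsilon$ and $\delta_{\min}=2\ell\epsilon'/(\alpha\sigma_G)\le\frac1{20}$. For $\delta\in[\delta_{\min},\frac1{20}]$, set
$$\Lambda=\frac{\alpha\delta L}{2\ell},\qquad T=\Big\lfloor\frac{\Lambda\Delta}{5\epsilon'^2}\Big\rfloor,\qquad n=\Big\lfloor\frac1{200\delta^2}\Big\rfloor,\qquad \frac1p=1+\Big(\frac{\alpha\delta\sigma_L}{\ell\epsilon'}\Big)^2.$$
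The hypotheses give $T\ge1$ and $n\ge2$. Define
$$R_0=\frac{T\theta}4\max\Big\{1,\ \frac{n}{K\min\{1,2Qp\}}\Big\}.$$
Below, $o(1)$ refers to $m\to\infty$ with these quantities fixed.

*Step 1: a random instance.* Draw the $u_i$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. For each slow client $k$, obtain $v_i^k$ by flipping each coordinate of $u_i$ independently with probability $(1-\delta)/2$.

A slow client holds $F-H_{v^k}/(\alpha\delta)$. Its stochastic gradient is $\nabla F-\xi\nabla H_{v^k}/(p\alpha\delta)$, with a fresh Bernoulli($p$) bit $\xi$. Every other client holds $F$ and returns exact gradients. Finally, rescale each function $h$ to $w\mapsto(\epsilon'^2/\Lambda)\,h(\Lambda w/\epsilon')$, and start at the origin. We describe points in the variable $x=\Lambda w/\epsilon'$.

By Lemma 5(a), the smoothness is at most $2\ell\Lambda/(\alpha\delta)=L$, and the dissimilarity is at most $2\ell\epsilon'/(\alpha\delta)\le\sigma_G$. The variance is at most $(1/p-1)(\ell\epsilon'/(\alpha\delta))^2=\sigma_L^2$.

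Before rescaling, the average objective is $F-H_{\bar v}$, where $\bar v_i=\sum_{k\text{ slow}}v_i^k/(\alpha\delta C)$. The quantity $\|\bar v_i-u_i\|^2$ is an average of $m$ i.i.d. terms with mean at most $1/(\alpha\delta^2C)\le(128\ell)^{-2}$. With probability $1-o(1)$, therefore, $\|\bar v_i-u_i\|\le1/(32\ell)$ for all $i$. On this event, the initial gap is at most $(3T+2)\epsilon'^2/\Lambda\le\Delta$, so the instance is admissible. Lemma 5(a) and (b) also give
$$s_T\le\tfrac14\quad\Longrightarrow\quad\|\nabla f\|\ge\epsilon'\big(\tfrac1{16}-\tfrac1{32}\big)=2\epsilon.\tag{6}$$

*Step 2: an idealized run.* Run the algorithm for $\lfloor R_0\rfloor$ rounds in phases, starting with phase 1. A job launched in phase $i$ has its gradients computed with $u_i,\dots,u_T$ replaced by zero in the definitions of $F$ and $H$. Call a returned job *informative* if its client is slow and at least one of its bits equals one. For $i\le T$, phase $i$ ends with the first round by which $n$ informative jobs launched in phase $i$ have returned.

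Each completed phase lasts at least $\theta$ rounds. At most $KR_0/\theta$ slow jobs return. Whether a job is allowed to return is decided without seeing its bits, so the expected number of informative jobs is at most $\min\{1,2Qp\}KR_0/\theta$.

Completing phase $T$ requires both $T\theta$ rounds and $nT$ informative jobs. If the maximum defining $R_0$ equals one, the first requirement fails. Otherwise, Markov's inequality applies to the second. In either case, phase $T$ is completed with probability at most $\frac14$.

*Step 3: later directions stay hidden.* Let $\mathcal S$ be a set of at most $n$ slow clients. Given $(v_i^k)_{k\in\mathcal S}$, the coordinates of $u_i$ are independent. A coordinate whose observed signs sum to $X$ has conditional mean $m^{-1/2}\tanh(X\operatorname{artanh}\delta)$, and
$$\mathbb E\tanh^2(X\operatorname{artanh}\delta)\le(1.01\delta)^2(n+n^2\delta^2)<\tfrac1{100}.$$
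By the law of large numbers, with probability $1-o(1)$ the conditional mean of $u_i$ has norm at most $\frac18$ for all the finitely many pairs $(i,\mathcal S)$. When its norm is at most $\frac18$, Hoeffding's inequality bounds the conditional probability of $\langle u_i,y\rangle>\frac14$ by $e^{-m/128}$, for any fixed $\|y\|\le1$.

Now condition on the algorithm's random seed and on all the bits. Consider a query made by a job launched in phase $i\le T$. Let $\mathcal S$ contain the job's own client, if slow, and the clients of the informative phase-$i$ jobs that returned before its launch. Then $|\mathcal S|\le n$.

The run up to this launch, and the job itself, can be replayed from the vectors $u_j,v_j^k$ with $j<i$ and the vectors $(v_i^k)_{k\in\mathcal S}$. These variables thus determine both the event that $(i,\mathcal S)$ takes its given value and, on that event, the query. The preceding bound therefore applies to $u_i$. It also applies to each $u_j$ with $j>i$, which remains uniform. The same reasoning covers the output.

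There are at most $2QKR_0+1$ queries and outputs. By a union bound, with probability $1-o(1)$ each of them has $s_j\le\frac14$ for all $j$ at or beyond its phase. On this event, Lemma 5(c) and induction show that the real and idealized runs coincide.

*Step 4: conclusion.* Suppose that the expected number of rounds is at most $R_0/4$ on every admissible instance. On each such instance, the algorithm then stops within $R_0$ rounds with probability at least $\frac34$. By Steps 1–3, with probability at least $\frac12-o(1)$ the instance is admissible, (6) holds, and the output has $s_T\le\frac14$. Some admissible instance therefore has $\mathbb E\|\nabla f(\hat w)\|^2\ge(2-o(1))\epsilon^2$, a contradiction for large $m$.

Hence $R_0/4$ is a lower bound for every permitted $\delta$. With $\delta=\frac1{20}$, we have $T=\Omega(\alpha L\Delta/\epsilon^2)$ and $1/p=\Omega(\alpha^2\sigma_L^2/\epsilon^2)$, which gives the first and third terms. With $\delta=\delta_{\min}$, we have $T=\Omega(L\Delta/(\sigma_G\epsilon))$ and $n=\Omega(\alpha^2\sigma_G^2/\epsilon^2)$, which gives the second. The largest term is at least a third of the sum. □

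**Corollary 1.** *Fix the staleness values and let $\gamma=0$. Suppose that $C\ge\sigma_G^2/\epsilon^2$ and $0<c_0\epsilon\le\min\{\sigma_G/20,L\Delta/\sigma_G\}$. Let $\Gamma$ be the largest integer with $\Pr(\tau\ge\Gamma)\ge c_0\epsilon/\sigma_G$. Then:*

*(a) Algorithm 1 attains mean squared gradient norm $O(\epsilon^2)$ in $O(\mathcal R(\epsilon))$ expected rounds.*

*(b) Any algorithm that attains $\epsilon^2$ in every dimension needs $\Omega(\mathcal R(\epsilon)/\log^3(\sigma_G/\epsilon))$ expected rounds in the worst case. The logarithm can be dropped if there are $O(1)$ distinct staleness values.*

*If there is no largest such integer, no finite bound on the expected rounds suffices to attain $\epsilon^2$.*

*Proof.* Part (a) is Theorem 1 with accuracy $c_0\epsilon$. For (b), let $\alpha_0=c_0\epsilon/\sigma_G$ and
$$M_p^*=\max_{1\le\theta\le\Gamma}\theta\Pr(\tau\ge\theta)^{1/p}.$$
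Apply Theorem 2 at each of the three maximizers. Up to a constant, this gives the lower bound $\mathcal R(\epsilon)$ with $M_p^*$ in place of $M_p$.

Let $\theta(x)$, for $x\in(0,1)$, be the decreasing rearrangement of $\min\{\tau,\Gamma\}$. Then $\Pr(\tau\ge\theta(x))\ge\max\{x,\alpha_0\}$, so
$$M_p^p=\int_0^1\theta(x)^p\,dx\le(M_p^*)^p\int_0^1\frac{dx}{\max\{x,\alpha_0\}}=(M_p^*)^p\big(1+\ln(1/\alpha_0)\big).$$
Also, each distinct value of $\min\{\tau,\Gamma\}$ contributes at most $(M_p^*)^p$ to $M_p^p$. This proves (b). For the last claim, let $\theta\to\infty$ in Theorem 2. □

The last claim shows that, in this regime, a residual error of order $\beta^2\sigma_G^2$ is unavoidable when a fraction $\beta$ of the clients never answer.

We now compare leading terms for bounded, fixed staleness values, with $\Gamma=\Gamma_{\max}$. The guarantees for uniform sampling [3]–[6] call for at least order $L\Delta\sigma_L^2/(Q\epsilon^4)$ replies, and each reply occupies a slot for $M_1$ rounds on average. Sampling with probabilities $q_k$ and reweighting, as in [7], [8], multiplies the noise by $\sum_k1/(C^2q_k)$. By the Cauchy–Schwarz inequality,
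$$\Big(\sum_kq_k\tau^k\Big)\Big(\sum_k\frac1{C^2q_k}\Big)\ge M_{1/2}.$$
The table lists the resulting factor on $L\Delta\sigma_L^2/(KQ\epsilon^4)$. In the example, a fraction $\Gamma_{\max}^{-1/3}$ of the clients have staleness $\Gamma_{\max}$ and the rest have staleness one.

| Guarantee | Uses individual speeds | Factor | Example |
|---|---|---|---|
| Waiting for the slowest client | No | $\Gamma_{\max}$ | $\Gamma_{\max}$ |
| Asynchronous, uniform sampling | No | $M_1$ | $\Theta(\Gamma_{\max}^{2/3})$ |
| Best importance sampling | Yes | $M_{1/2}$ | $\Theta(\Gamma_{\max}^{1/3})$ |
| Theorem 1 | No | $M_{1/3}$ | $\Theta(1)$ |

## VI. Concluding Remarks

We have shown that a server with limited concurrency converges faster by cancelling jobs at random and refreshing slow clients less often. Under independent staleness draws, sequential progress is charged the arithmetic mean of the staleness, client heterogeneity its square-root mean, and gradient noise its cube-root mean. For large populations in high dimension, this dependence is optimal up to a cubed logarithm and a constant in the accuracy. Closing that gap, and obtaining the smaller means when staleness distributions drift, remain open.

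## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-Efficient Learning of Deep Networks from Decentralized Data," in *Proc. AISTATS*, 2017.

[2] N. Su, B. Li, and B. Li, "Democratizing the Federation in Federated Learning."

[3] H. Yang, X. Zhang, P. Khanduri, and J. Liu, "Anarchic Federated Learning," in *Proc. ICML*, 2022.

[4] J. Nguyen *et al.*, "Federated Learning with Buffered Asynchronous Aggregation," in *Proc. AISTATS*, 2022.

[5] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper Convergence Guarantees for Asynchronous SGD for Distributed and Federated Learning," in *Proc. NeurIPS*, 2022.

[6] S. Erickson and M. Johansson, "Clipping Makes Distributed and Federated Asynchronous SGD Robust to Stragglers," arXiv:2606.13287, 2026.

[7] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Tackling System and Statistical Heterogeneity for Federated Learning with Adaptive Client Sampling," in *Proc. IEEE INFOCOM*, 2022.

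[8] A. Alahyane, C. Comte, and M. Jonckheere, "Optimization Trade-offs in Asynchronous Federated Learning: A Stochastic Networks Approach," arXiv:2603.26231, 2026.

[9] S. Wang and M. Ji, "A Lightweight Method for Tackling Unknown Participation Statistics in Federated Averaging," in *Proc. ICLR*, 2024.

[10] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience Beyond Stationary Client Unavailability: Unlocking Efficient and Unbiased Federated Learning," arXiv:2609.04763, 2026.

[11] R. You and S. Pu, "FedSUM Family: Efficient Federated Learning Methods under Arbitrary Client Participation," arXiv:2512.18275, 2025.

[12] A. Tyurin and P. Richtárik, "Optimal Time Complexities of Parallel Stochastic Optimization Methods Under a Fixed Computation Model," in *Proc. NeurIPS*, 2023.

[13] A. Tyurin, "Tight Time Complexities in Parallel Stochastic Optimization with Arbitrary Computation Dynamics," arXiv:2408.04929, 2024.

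[14] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The First Asynchronous SGD with Optimal Time Complexity under Data Heterogeneity," arXiv:2509.22860, 2025.

[15] A. Tyurin, "Bridging the Gap Between Homogeneous and Heterogeneous Asynchronous Optimization Is Surprisingly Difficult," arXiv:2609.17483, 2026.

[16] M. H. Hansen and W. N. Hurwitz, "The Problem of Non-Response in Sample Surveys," *Journal of the American Statistical Association*, 1946.

[17] C.-H. Rhee and P. W. Glynn, "Unbiased Estimation with Square Root Convergence for SDE Models," *Operations Research*, 2015.

[18] M. B. Giles, "Multilevel Monte Carlo Path Simulation," *Operations Research*, 2008.

[19] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-Optimal Non-Convex Optimization via Stochastic Path-Integrated Differential Estimator," in *Proc. NeurIPS*, 2018.

[20] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private Stochastic Convex Optimization: Optimal Rates in $\ell_1$ Geometry," in *Proc. ICML*, 2021.

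[21] G. Lan and Y. Ouyang, "Accelerated Gradient Sliding for Structured Convex Optimization," *Computational Optimization and Applications*, 2022.

[22] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower Bounds for Finding Stationary Points I," *Mathematical Programming*, 2020.

[23] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower Bounds for Non-Convex Stochastic Optimization," *Mathematical Programming*, 2023.

[24] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, "Information-Theoretic Lower Bounds on the Oracle Complexity of Stochastic Convex Optimization," *IEEE Transactions on Information Theory*, 2012.
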